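# Strategic Communication with Non-Additive Utilities: Single-Letter Limit and Strong Converse under a Support Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Le Treust and Tomala characterized the long-run utility of an encoder who persuades a decoder with state information over a noisy channel. Their theorem concerns the expectation of additive utilities. We extend it, on finite alphabets, to arbitrary continuous functions of the empirical distribution. In the new single-letter formula, the encoder chooses a lottery over test channels that the decoder cannot tell apart. The converse requires a support condition on the state information, which holds for every binary source and every fully supported source, and which cannot be dropped. The formula is exact when the decoder optimizes up to a slowly vanishing tolerance, and for exact best-replies whenever tie-breaking does not affect the single-letter value.

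Under the same condition and with positive capacity, a strong converse holds for all utilities if and only if the state information has full rank. With full rank, full support and an additive decoder, the encoder exceeds the single-letter value (with favorable tie-breaking) by a fixed margin with probability $O(\ln n/\sqrt n)$. A binary example attains this order.

## I. Introduction

What can a sender obtain when the players care about more than an average? A device may have a budget on its actions, a quality target for the whole block, or an attitude towards risk. Its utility is then a nonlinear function of the empirical distribution of the symbols. Even when utilities are additive, one may ask whether the sender can beat its expected utility with positive probability.

In Economics, strategic information transmission goes back to Crawford-Sobel [4], and the version with commitment to Kamenica-Gentzkow [5]. Risk-conscious receivers are studied in [6], in a one-shot model without a capacity constraint. In Information Theory, the Gaussian problem is treated in [7], strategic empirical coordination in [3], and a decoder who moves first in [8].

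The closest work is that of Le Treust-Tomala [1], which builds on [2] and on the Wyner-Ziv setting [9], [10]. For additive utilities, the main theorem of [1] states that the encoder's expected utility converges from below to the value of a one-shot persuasion problem under the constraint $I(U;W|Z)\le C$. Its converse controls only the *mean* of the empirical distribution.

For cooperative Wyner-Ziv coding, much more is known. Oohama [11] proved an exponential strong converse, change-of-measure proofs are given in [12], [13], and the second-order rate in [14]. These results restrict the outcomes that can occur, but not what a best-replying decoder will do. For that purpose we need an auxiliary sequence which the decoder can compute, and which satisfies the single-letter constraints on the realized block. Constructing it is the main step of this article.

Our contributions are the following.

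- We characterize the long-run value for all continuous utilities, under the support condition (H) of Definition III.3 and with the conventions on best-replies stated in Theorem III.4. This theorem contains the main theorem of [1].
- Under (H) and with positive capacity, we show that full rank of the state information is necessary and sufficient for the strong converse to hold for all utilities (Theorem III.6).
- With full rank, full support and an additive decoder, we find the exact worst-case speed of the strong converse (Theorem III.7). It is $\ln n/\sqrt n$, whereas it is exponential in cooperative Wyner-Ziv coding.
- We show that arbitrarily weak state information can halve the encoder's value, and that the formula can fail without (H).

Several tools are borrowed. The achievability proof uses soft covering [15] and the likelihood encoder [16]. The converse uses the pinning argument of Montanari [17] and Raghavendra-Tan [18], and the leave-one-out beliefs of [1] and of the cavity method. Lemma 6 is in the spirit of replica symmetry in Bayesian inference, see [19].

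Sec. II states the problem, Sec. III the results and Sec. IV two examples. The proofs are in App. A–D.

## II. Strategic Coding Problem

### A. Coding Strategies and Utility Functions

All alphabets are finite and logarithms are natural. The source and the decoder's state information $(U_i,Z_i)$ are i.i.d. with distribution $\mathcal P(u,z)$, where $\mathcal P(u)>0$ for all $u$. The channel $\mathcal T(y|x)$ is memoryless, with capacity $C$. We say that $\mathcal P$ has *full rank* if the matrix $(\mathcal P(u,z))$ has rank $|\mathcal U|$, and *full support* if all its entries are positive. Empirical distributions are denoted by $\widehat Q$.

**Definition II.1 (Strategies).** The encoder chooses $\sigma:\mathcal U^n\to\Delta(\mathcal X^n)$ and the decoder chooses $\tau:\mathcal Y^n\times\mathcal Z^n\to\Delta(\mathcal V^n)$.

**Definition II.2 (Utility Functions).** Each player $\mathsf p\in\{\mathsf e,\mathsf d\}$ has a continuous function $f_{\mathsf p}:\Delta(\mathcal U\times\mathcal Z\times\mathcal V)\to\mathbb R$ and the long-run utility
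$$\Phi^n_{\mathsf p}(\sigma,\tau)=\mathbb E_{\sigma,\tau}\big[f_{\mathsf p}(\widehat Q_{UZV})\big].$$
The utility is *additive* if $f_{\mathsf p}(Q)=\mathbb E_Q[\phi_{\mathsf p}(U,Z,V)]$ for some function $\phi_{\mathsf p}$.

### B. Bayesian Persuasion Game

The encoder commits to $\sigma$, and the decoder knows $\sigma$ when it chooses $\tau$.

**Definition II.3 (Best-Replies).** For $\varepsilon\ge0$, let $\mathsf{BR}_\varepsilon(\sigma)$ be the set of $\tau$ such that $\Phi^n_{\mathsf d}(\sigma,\tau)\ge\max_{\tau'}\Phi^n_{\mathsf d}(\sigma,\tau')-\varepsilon$. The encoder's value is
$$\Phi^n(\varepsilon)=\sup_\sigma\min_{\tau\in\mathsf{BR}_\varepsilon(\sigma)}\Phi^n_{\mathsf e}(\sigma,\tau).$$

The problem of [1] corresponds to $\varepsilon=0$ and two additive utilities.

**Remark II.4 (Role of the Tolerance).** For general utilities, $\Phi^n(0)$ need not converge. Take $\mathcal V=\{0,1\}$, $x=Q(V=1)$, $f_{\mathsf d}=-\min(x,|x-\frac12|)$ and $f_{\mathsf e}=-x$. Then $\Phi^n(0)$ equals $-\frac12$ for even $n$ and $0$ for odd $n$.

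## III. Characterizations

### A. Hidden Lotteries with Information Constraint

**Definition III.1 (Hidden Lotteries).** Let $\mathcal W=\mathcal V^{\mathcal Z}$ and
$$\mathbb Q_0=\big\{\mathcal P(u,z)Q(w|u)\ \text{ s.t. }\ I(U;W|Z)\le C\big\}.$$
A *hidden lottery* is a probability measure $\rho$ on $\mathbb Q_0$ such that all distributions in its support have the same marginal $Q_{ZW}$. The set of hidden lotteries is denoted by $\mathbb L$.

For a kernel $\kappa(v|z,w)$, let $Q\kappa$ be the induced distribution of $(U,Z,V)$. We define
$$F_{\mathsf p}(\rho,\kappa)=\int f_{\mathsf p}(Q\kappa)\,\rho(dQ),\qquad \mathbb B(\rho)=\operatorname*{argmax}_\kappa F_{\mathsf d}(\rho,\kappa),$$
$$\Phi^\star=\sup_{\rho\in\mathbb L}\ \min_{\kappa\in\mathbb B(\rho)}F_{\mathsf e}(\rho,\kappa),\qquad \overline\Phi=\sup_{\rho\in\mathbb L}\ \max_{\kappa\in\mathbb B(\rho)}F_{\mathsf e}(\rho,\kappa).\tag{1}$$

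The encoder draws one test channel privately, for the whole block. Every outcome of the draw must satisfy the information constraint, and the statistics of $(Z,W)$ must not reveal it. The set $\mathbb Q_0$ is compact and convex, and $\mathbb L$ is weakly compact.

**Proposition III.2.**

1. If $\mathcal P$ has full rank, every hidden lottery is a point mass.
2. If $f_{\mathsf d}$ is additive and $f_{\mathsf e}$ is concave, point masses suffice in (1). In particular, for additive utilities $\Phi^\star$ is the value of [1].
3. If $f_{\mathsf d}$ is replaced by $f_{\mathsf d}+tf_{\mathsf e}$, then $\Phi^\star=\overline\Phi$ for all but countably many $t\in\mathbb R$.

*Proof.* 1) The equations $Q(z,w)=\sum_uQ(u,w)\mathcal P(z|u)$ determine $Q(u,w)$.

2) Replacing $\rho$ by its barycenter preserves $F_{\mathsf d}$ and does not decrease $F_{\mathsf e}$.

3) Let $t<t'$, and let $\kappa,\kappa'$ be best-replies to $\rho$ for these two parameters. Adding the two optimality inequalities gives $F_{\mathsf e}(\rho,\kappa)\le F_{\mathsf e}(\rho,\kappa')$. Hence $\overline\Phi(t)\le\Phi^\star(t')$, so the open intervals $(\Phi^\star(t),\overline\Phi(t))$ are pairwise disjoint. ∎

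### B. Main Result

**Definition III.3 (Condition H).** The source satisfies (H) if there is a map $g:\mathcal U\to\mathcal Z$ such that $\alpha:=\min_u\mathcal P(g(u)|u)>0$ and $g(U)$ is almost surely a function of $Z$.

Condition (H) holds with a constant $g$ if some symbol $z$ has positive probability under every $u$. This covers full support, erasures and the absence of state information. It also holds if one of $U,Z$ is a function of the other. It therefore holds for every binary source, since two rows $\mathcal P(\cdot|u)$ either overlap or are disjoint.

**Theorem III.4 (Main Result).** *Let $f_{\mathsf e},f_{\mathsf d}$ be continuous.*

*(a) For every sequence $0\le\varepsilon_n\to0$, we have $\liminf_n\Phi^n(\varepsilon_n)\ge\Phi^\star$.*

*(b) Under (H), there is a sequence $\bar\varepsilon_n\to0$ such that*
$$\lim_{n\to\infty}\Phi^n(\varepsilon_n)=\Phi^\star\qquad\text{whenever }\ \bar\varepsilon_n\le\varepsilon_n\to0.$$

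*(c) Under (H), for all $0\le\varepsilon_n\to0$, all $\sigma_n$ and all $\tau_n\in\mathsf{BR}_{\varepsilon_n}(\sigma_n)$,*
$$\limsup_{n\to\infty}\Phi^n_{\mathsf e}(\sigma_n,\tau_n)\le\overline\Phi.$$
*In particular, $\Phi^n(0)\to\Phi^\star$ if $\Phi^\star=\overline\Phi$.*

*(d) If $f_{\mathsf d}$ is additive and $f_{\mathsf e}$ is concave, then $\Phi^n(0)\le\Phi^\star$ for all $n$, without (H).*

Part (a) is proved in App. A and the other parts in App. B. For additive utilities, (a) and (d) give the main theorem of [1]. Part (d) is only the converse of [1] combined with Jensen's inequality; the new converse is (b)–(c).

### C. Strong Converse

**Definition III.5 (Excess Probability).** For $\delta>0$, let
$$\Pi_n(\delta)=\sup_\sigma\max_{\tau\in\mathsf{BR}_0(\sigma)}\mathbb P_{\sigma,\tau}\big(f_{\mathsf e}(\widehat Q_{UZV})>\overline\Phi+\delta\big).$$
The *strong converse* holds if $\Pi_n(\delta)\to0$ for every $\delta>0$.

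**Theorem III.6 (Rank Criterion).**

*(a) If $\mathcal P$ satisfies (H) and has full rank, the strong converse holds for all continuous utilities.*

*(b) If $\mathcal P$ does not have full rank and $C>0$, it fails for some additive utilities with two actions.*

**Theorem III.7 (Speed).**

*(a) If $\mathcal P$ has full rank and full support, $f_{\mathsf d}$ is additive and $f_{\mathsf e}$ is continuous, then $\Pi_n(\delta)=O(\ln n/\sqrt n)$ for every channel and every $\delta>0$.*

*(b) There is such an instance, with a binary source, additive utilities and $\Phi^\star=\overline\Phi$, for which $\Pi_n(\delta)=\Theta(\ln n/\sqrt n)$ for every $\delta\in(0,\frac14)$.*

The proofs are in App. C and D.

## IV. Examples

### A. Binary Source and State

Let $U$ be a uniform bit, and let $Z$ be its observation through a binary symmetric channel of parameter $q\in(0,\frac12]$. Let $C=\ln2-H_b(d)$ with $d\in[0,\frac12)$, where $H_b$ is the binary entropy. With binary actions and error rate $e=Q(V\ne U)$, take $f_{\mathsf d}=-e$ and $f_{\mathsf e}=e^2$. Then
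$$\Phi^\star=\overline\Phi=\begin{cases}q^2&\text{if }q<\frac12,\\[2pt] \frac14+(\frac12-d)^2&\text{if }q=\frac12.\end{cases}$$

If $q<\frac12$, hidden lotteries are point masses and a best-reply has $e\le q$. Equality holds when $W$ is constant.

If $q=\frac12$, Fano's inequality gives $e\in[d,1-d]$ for every outcome of the lottery, so $e^2\le e-d(1-d)$. A best-reply has mean error at most $\frac12$, which gives the upper bound. To approach it, draw $W$ through a binary symmetric channel whose parameter is $d$ with probability slightly above $\frac12$, and $1-d$ otherwise.

For $d=0$, the value is $\frac12$ with useless state information and less than $\frac14$ for every $q<\frac12$.

### B. Failure without Condition (H)

Let $U$ be uniform on $\mathbb Z_3$ and $Z=U+B$, where $B$ is an independent uniform bit. This source has full rank and violates (H). The channel is binary and noiseless. Let $\mathcal V=\mathbb Z_3\cup\{*\}$, $a=Q(V=U)$, $s=Q(V\ne*)$, and
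$$f_{\mathsf d}=3(10a-9)_+-s,\qquad f_{\mathsf e}=(s-a-\tfrac1{10})_+ .$$
A best-reply to a point mass has $f_{\mathsf d}\ge0$, hence $s=0$ or $a>\frac9{10}$. Therefore $\Phi^\star=\overline\Phi=0$.

Now let the encoder send $h(U^n)$, where $h:\mathcal U^n\to\{0,1\}^n$ is a uniformly random public map. Exactly $2^n$ source sequences are compatible with $Z^n$. With probability tending to $e^{-1}$, the posterior is uniform on two sequences that differ in $n/2+o(n)$ positions.

On this event, let $a'$ be the larger of the agreement rates of $V^n$ with the two sequences. At most one of these rates exceeds $\frac9{10}$, so the decoder's conditional utility is at most $\frac32(10a'-9)_+-a'$. This bound has a strict maximum at $a'=1$, where it is attained. Under any vanishing tolerance, the decoder thus returns one of the two sequences, up to $o(n)$ positions. It is the wrong one with probability $\frac12$, and then $f_{\mathsf e}\to\frac25$.

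Fixing a good $h$ gives $\liminf_n\Phi^n(\varepsilon_n)\ge e^{-1}/5>\overline\Phi$. So (b) and (c) of Theorem III.4 both fail.

## Appendix A. Achievability Proof of Theorem III.4

In all appendices, the terms $o(\cdot)$ and $O(\cdot)$ are uniform in the strategies. We often use the following fact.

**Lemma 1.** *Let $A$ and $B\ge0$ be continuous on a compact set, with $A\le0$ wherever $B=0$. For every $\zeta>0$ there is $\Lambda\ge0$ such that $A\le\zeta+\Lambda B$.*

*Proof.* $A$ is bounded, and $B$ is bounded away from zero on the compact set $\{A\ge\zeta\}$. ∎

Let $\underline F(\rho)=\min_{\kappa\in\mathbb B(\rho)}F_{\mathsf e}(\rho,\kappa)$. A limit of best-replies is a best-reply to the limit, so $\underline F$ is lower semicontinuous. It is therefore enough to achieve $\underline F(\rho)$ for a finitely supported $\rho=\sum_j\rho_j\delta_{Q_j}$. We construct strategies $\sigma_n$ with two properties.

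- **(P1)** For each $\tau$ there is a random kernel $\hat\kappa$ such that $\Phi^n_{\mathsf p}(\sigma_n,\tau)=\mathbb E F_{\mathsf p}(\rho,\hat\kappa)+o(1)$ for both players.
- **(P2)** $\max_\tau\Phi^n_{\mathsf d}(\sigma_n,\tau)\ge\max_\kappa F_{\mathsf d}(\rho,\kappa)-o(1)$.

They imply (a). Indeed, let $B(\kappa)=\max_{\kappa'}F_{\mathsf d}(\rho,\kappa')-F_{\mathsf d}(\rho,\kappa)$. Every $\tau\in\mathsf{BR}_{\varepsilon_n}(\sigma_n)$ has $\mathbb EB(\hat\kappa)\le\varepsilon_n+o(1)$, and Lemma 1 applies with $A(\kappa)=\underline F(\rho)-F_{\mathsf e}(\rho,\kappa)$.

### A. Zero Capacity

If $C=0$, every $Q\in\mathbb Q_0$ equals $\mathcal P(u,z)Q(w|z)$, so $\rho$ is a point mass $\delta_Q$. The encoder sends a constant sequence.

For the analysis, draw $W_i\sim Q(\cdot|Z_i)$ independently, and let $\hat\kappa$ be the empirical conditional distribution of $V$ given $(Z,W)$. Given $(Z^n,W^n,V^n)$, the $U_i$ are independent with distributions $\mathcal P(\cdot|Z_i)$. The law of large numbers gives (P1). The decoder obtains (P2) by drawing such a sequence $W^n$ itself and applying an optimal kernel.

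### B. Positive Capacity

Mixing each $Q_j$ with a small amount of $\mathcal P(u,z)Q(w)$ keeps the lottery hidden. By convexity and lower semicontinuity, we may thus assume $I_j(U;W|Z)<C$ for all $j$. We have $I_j(U;W)=I_j(U;W|Z)+I(Z;W)$, and the last term does not depend on $j$. Hence there are rates $\mathsf R,\mathsf R_L\ge0$ with
$$\mathsf R<C,\qquad \mathsf R+\mathsf R_L>\max_jI_j(U;W),\qquad\text{and either }\mathsf R_L<I(Z;W)\text{ or }\mathsf R_L=0.$$

*Random codebook.* Take a channel code $x^n(m)$ with $\lceil e^{n\mathsf R}\rceil$ messages and vanishing error probability. For each $m$ and each $l\le\lceil e^{n\mathsf R_L}\rceil$, draw $W^n(m,l)$ i.i.d. from $Q_W$.

*Ideal distribution $\overline{\mathbb P}$.* Draw $J\sim(\rho_j)$ and an independent uniform pair $(M,L)$, and set $W^n=W^n(M,L)$. Then draw $U_i\sim Q_J(\cdot|W_i)$ and $Z_i\sim\mathcal P(\cdot|U_i)$ memorylessly, and send $x^n(M)$ through the channel.

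Whatever the value of $J$, the sequence $Z^n$ is the output of the same memoryless channel $Q(z|w)$ with input $W^n$. Averaged over the codebook, three quantities tend to zero.

- The total variation distance between $\overline{\mathbb P}_{JU^n}$ and $(\rho_j)\otimes\mathcal P_U^{\otimes n}$. This is the soft covering lemma [15], applied for each $j$: if a codeword is chosen uniformly in an i.i.d. codebook of rate above $I(U;W)$, the output of $Q(u|w)$ converges to $Q_U^{\otimes n}$ in expected total variation.
- The error probability in recovering $M$ from $Y^n$ and then $L$ from $Z^n$, by the random coding theorem.
- $\overline{\mathbb E}\|\widehat Q_{ZW}-Q_{ZW}\|_1$, by the law of large numbers.

We fix codebooks for which all three vanish.

*Encoding strategy.* The encoder draws $J$ privately, draws $(M,L)\sim\overline{\mathbb P}(\cdot|U^n,J)$ (arbitrarily if this is undefined), and sends $x^n(M)$. The true and ideal distributions have the same conditionals given $(J,U^n)$. Their total variation distance is therefore $o(1)$ for every $\tau$.

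*Control of the posterior beliefs.* Under $\overline{\mathbb P}$, the variable $J$ is independent of $(W^n,Z^n,V^n)$. Given these four variables, the $U_i$ are independent with distributions $Q_J(\cdot|Z_i,W_i)$. Let $\hat\kappa$ be the empirical conditional distribution of $V$ given $(Z,W)$. Then $\overline{\mathbb E}\|\widehat Q_{UZV}-Q_J\hat\kappa\|_1=o(1)$ and $\hat\kappa$ is independent of $J$. This gives (P1). Decoding $W^n$ and applying an optimal kernel gives (P2). ∎

## Appendix B. Converse Proof of Theorem III.4

### A. An Auxiliary Sequence at the Decoder

For $Q\in\Delta(\mathcal U\times\mathcal Z\times\mathcal W)$, define
$$G_0(Q)=\sum_{u,z,w}\big|Q(u,z,w)-Q(u,w)\mathcal P(z|u)\big|,$$
$$G(Q)=G_0(Q)+\|Q_U-\mathcal P_U\|_1+\big(I_Q(U;W|Z)-C\big)_+ .$$
The function $G$ is continuous and vanishes exactly on $\mathbb Q_0$. The function $G_0$ is $2$-Lipschitz for $\|\cdot\|_1$.

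**Proposition B.1.** *Assume (H). For every $(\sigma,\tau)$, one can draw $W^n\in\mathcal W^n$ from $(Y^n,Z^n,V^n)$ and private randomness, in such a way that*
$$W_i(Z_i)=V_i\ \text{ for all }i,\qquad \mathbb E\,G(\widehat Q_{UZW})=o(1).$$

We first deduce (b) and (c). Let $\mathbb F$ be the compact set of probability measures on $\Delta(\mathcal U\times\mathcal Z\times\mathcal W)$ under which $Q_{ZW}$ is constant. The functions $F_{\mathsf p}$ extend continuously to $\mathbb F$, and $\mathbb L=\{\rho\in\mathbb F:\int G\,d\rho=0\}$.

Let $\Omega=(Y^n,Z^n,V^n,W^n)$, and let $\hat\rho$ be the conditional distribution of $\widehat Q_{UZW}$ given $\Omega$. Since $\Omega$ determines $\widehat Q_{ZW}$, we have $\hat\rho\in\mathbb F$. Moreover $\mathbb E\int G\,d\hat\rho=o(1)$. Apply Lemma 1 with $B(\hat\rho)=\int G\,d\hat\rho$ and
$$A(\hat\rho)=\min_{\rho\in\mathbb L}\max_{\kappa,\mathsf p}\big|F_{\mathsf p}(\hat\rho,\kappa)-F_{\mathsf p}(\rho,\kappa)\big|.$$
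It gives $\mathbb EA(\hat\rho)=o(1)$. Let $\rho\in\mathbb L$ be a minimizer, chosen as a function of $\Omega$.

For any kernel $\kappa$ that is a function of $\Omega$, let $\tau_\kappa$ be the following strategy. The decoder generates $\Omega$, and then returns independent actions drawn from $\kappa(\cdot|Z_i,W_i)$. The resulting empirical distribution is within $O(n^{-1/2})$ of $\widehat Q_{UZW}\kappa$ in expectation. Hence
$$\Phi^n_{\mathsf p}(\sigma,\tau_\kappa)=\mathbb EF_{\mathsf p}(\hat\rho,\kappa)+o(1)=\mathbb EF_{\mathsf p}(\rho,\kappa)+o(1).\tag{2}$$
The obedient kernel $\kappa_0$, defined by $v=w(z)$, gives $\tau_{\kappa_0}=\tau$. Let $\kappa^\star$ minimize $F_{\mathsf e}(\rho,\cdot)$ over $\mathbb B(\rho)$.

*Proof of (b).* Take $\tau\in\mathsf{BR}_0(\sigma)$. Since $F_{\mathsf d}(\rho,\kappa^\star)\ge F_{\mathsf d}(\rho,\kappa_0)$, Eq. (2) shows that $\tau_{\kappa^\star}\in\mathsf{BR}_{\bar\varepsilon_n}(\sigma)$, for some $\bar\varepsilon_n\to0$ that does not depend on $\sigma$. It also shows that $\Phi^n_{\mathsf e}(\sigma,\tau_{\kappa^\star})\le\Phi^\star+o(1)$. As $\Phi^n(\cdot)$ is non-increasing, (b) follows from (a).

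*Proof of (c).* Take $\tau\in\mathsf{BR}_{\varepsilon_n}(\sigma)$ and let $B(\rho)=\max_\kappa F_{\mathsf d}(\rho,\kappa)-F_{\mathsf d}(\rho,\kappa_0)$. By (2), $\mathbb EB(\rho)\le\varepsilon_n+o(1)$. Apply Lemma 1 on $\mathbb L$ with $A(\rho)=F_{\mathsf e}(\rho,\kappa_0)-\overline\Phi$, and use (2) again. ∎

### B. Four Lemmas

We assume (H). For $S\subset\{1,\dots,n\}$, let
$$O^{-S}=\big(Y^n,\ g(U_1),\dots,g(U_n),\ (Z_i)_{i\notin S}\big).$$
We write $O=O^{-\emptyset}$ and $O^{-i}=O^{-\{i\}}$. By (H), $O$ carries the same information as $(Y^n,Z^n)$. Given $(U^n,Y^n)$, the $Z_i$ are independent with distributions $\mathcal P(\cdot|U_i)$. A *$t$-random set* contains each index with probability $t$, independently of the other indices and of everything else.

Let $J$ be a function of $U^n$ with values in a finite set $\mathcal J$. We define two beliefs in $\Delta(\mathcal J\times\mathcal U)$:
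$$b_i=\mathbb P\big((J,U_i)=\cdot\,\big|\,O^{-i}\big),\qquad b_i^S=\mathbb P\big((J,U_i)=\cdot\,\big|\,O^{-(S\cup\{i\})}\big).$$

**Lemma 2 (Erasing a Few States).** *If $S$ is $t$-random, then $\mathbb E\|b_i-b_i^S\|_2^2\le t\sqrt{2n/\alpha}$ for every $i$.*

*Proof.* Set $\widetilde Z_j=g(U_j)$ for $j\in S$ and $\widetilde Z_j=Z_j$ otherwise. Given $(U^n,Y^n)$, the $\widetilde Z_j$ are independent, and the $\chi^2$-divergence of each from $\mathcal P(\cdot|U_j)$ is at most $t^2/\alpha$. The K-L divergence of $(U^n,Y^n,\widetilde Z^n)$ from $(U^n,Y^n,Z^n)$ is thus at most $nt^2/\alpha$. By Pinsker's inequality, their total variation distance is at most $t\sqrt{n/(2\alpha)}$.

Write $b_i=\beta(O^{-i})$. Let $\widetilde O^{-i}$ be $O^{-i}$ with $\widetilde Z$ in place of $Z$, and let $\mathbf e$ be the unit vector indexed by $(J,U_i)$. Then
$$\mathbb E\|\mathbf e-b_i^S\|_2^2\le\mathbb E\|\mathbf e-\beta(\widetilde O^{-i})\|_2^2\le\mathbb E\|\mathbf e-b_i\|_2^2+t\sqrt{2n/\alpha}.$$
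The first inequality holds because $\widetilde O^{-i}$ is a function of $(S,O^{-(S\cup\{i\})})$. The second holds because the loss lies in $[0,2]$. Pythagoras' identity for conditional expectations concludes. ∎

Let $\xi_i^{u,z}=\mathbb 1\{U_i=u\}\big(\mathbb 1\{Z_i=z\}-\mathcal P(z|u)\big)$.

**Lemma 3 (Empirical Markov Chain).** *Let $\pi:\Delta(\mathcal J\times\mathcal U)\to[0,1]$ be Lipschitz and $\delta\in(0,1]$. Uniformly in the function $J$,*
$$\mathbb P\Big(\Big|\frac1n\sum_i\pi(b_i)\xi_i^{u,z}\Big|>\delta\Big)=O\Big(\frac{\ln n}{\sqrt n}\Big).$$

*Proof.* Let $\ell=20\delta^{-2}\ln n$ and $t=\ell/n$, and let $S$ be $t$-random. Dropping the superscripts of $\xi$, put
$$\Xi_0=\frac1n\sum_i\pi(b_i)\xi_i,\qquad \Xi_1=\frac1\ell\sum_{i\in S}\pi(b_i)\xi_i,\qquad \Xi_2=\frac1\ell\sum_{i\in S}\pi(b_i^S)\xi_i .$$
Let $\Lambda$ be the Lipschitz constant of $\pi$ for $\|\cdot\|_2$. We have $\mathbb P(|S|>2\ell)\le e^{-\ell/3}$ and
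$$\mathbb P\big(|\Xi_0-\Xi_1|>\delta/3\big)\le2e^{-\delta^2\ell/20},\tag{3}$$
$$\mathbb P\big(|\Xi_2|>\delta/3,\ |S|\le2\ell\big)\le2e^{-\delta^2\ell/9},\tag{4}$$
$$\mathbb E\big[(\Xi_1-\Xi_2)^2\,\mathbb 1\{|S|\le2\ell\}\big]\le\frac{2\Lambda^2}{\ell}\,\mathbb E\sum_{i\in S}\|b_i-b_i^S\|_2^2\le2\Lambda^2t\sqrt{2n/\alpha}.\tag{5}$$

Eq. (3) is Bernstein's inequality for the randomness of $S$.

Eq. (4) is Hoeffding's inequality given $(S,U^n,O^{-S})$. For $i\in S$, the $b_i^S$ are then fixed and the $\xi_i$ are independent and centered.

Eq. (5) uses Cauchy-Schwarz and Lemma 2, since $(b_i,b_i^S)$ is independent of the event $\{i\in S\}$.

Markov's inequality applied to (5) concludes. ∎

**Lemma 4 (Information Constraint).** *If $W^n$ is drawn from $(Y^n,Z^n)$ and private randomness, then for every $\delta>0$ the probability that $I_{\widehat Q}(U;W|Z)>C+\delta$ is exponentially small in $n$.*

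*Proof.* The capacity-achieving output distribution $P_Y^\star$ satisfies $D(\mathcal T(\cdot|x)\|P_Y^\star)\le C$ for all $x$ [20]. By Hoeffding's inequality,
$$\prod_i\frac{\mathcal T(Y_i|X_i)}{P_Y^\star(Y_i)}\le e^{n(C+\delta/2)}$$
outside an exponentially unlikely event. Where this bound holds, the true distribution is at most $e^{n(C+\delta/2)}$ times the distribution in which $Y^n$ is i.i.d. $P_Y^\star$ and independent of $(U^n,Z^n,X^n)$.

Under the latter, $U^n$ given $(Z^n,W^n)$ has distribution $\prod_i\mathcal P(u_i|z_i)$. A joint type $Q$ then has probability at most
$$e^{-nD(Q_{U|ZW}\|\mathcal P_{U|Z}|Q_{ZW})}\le e^{-nI_Q(U;W|Z)},$$
and there are polynomially many types [20]. ∎

**Lemma 5 (Pinning [17], [18]).** *For every $k\ge1$ and $\sigma$, there is a set $R$ of at most $k$ indices with the following property. Let $J=(U_i)_{i\in R}$ and $m_i=\mathbb P(U_i=\cdot|O,J)$. For all $u$ and all weights $c_i\in[-1,1]$ that are functions of $(O,V^n)$,*
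$$\mathbb E\Big|\frac1n\sum_ic_i\big(\mathbb 1\{U_i=u\}-m_i(u)\big)\Big|\le\gamma_k:=\Big(\frac{\ln|\mathcal U|}{2k}\Big)^{1/4}.$$

*Proof.* The quantity $\frac1n\sum_iH(U_i|O,U_R)$ lies in $[0,\ln|\mathcal U|]$. Adding a uniformly chosen index to $R$ decreases it on average by $n^{-2}\sum_{i,j}I(U_i;U_j|O,U_R)$. Adding indices greedily, we reach in at most $k$ steps a set for which this decrease is at most $\ln|\mathcal U|/k$. Pinsker's and Jensen's inequalities then give
$$\frac1{n^2}\sum_{i,j}\mathbb E\big|\operatorname{Cov}(\mathbb 1\{U_i=u\},\mathbb 1\{U_j=u\}\,|\,O,J)\big|\le\gamma_k^2 .$$
Since $V^n$ is independent of $U^n$ given $(O,J)$, the left side bounds the second moment of the weighted sum. ∎

### C. Proof of Proposition B.1

Fix $k\ge1$ and $\eta>0$, and let $K=|\mathcal U||\mathcal Z||\mathcal W|$. Take $J$ from Lemma 5, padded so that $\mathcal J=\mathcal U^k$. Let $\mathcal A$ be a finite $\eta/2$-net of $\Delta(\mathcal J\times\mathcal U)$ for $\|\cdot\|_1$. Normalizing the functions $(\eta-\|a-b\|_1)_+$ gives Lipschitz functions $\pi_a(b)\ge0$, $a\in\mathcal A$, which sum to one and vanish when $\|a-b\|_1\ge\eta$.

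*Construction.* We record how the decoder acts at the stages where its belief is close to $a$:
$$\kappa_a(v|z)=\frac{\sum_i\pi_a(b_i)\mathbb 1\{Z_i=z,V_i=v\}}{\sum_i\pi_a(b_i)\mathbb 1\{Z_i=z\}}.$$
If the denominator is zero, $\kappa_a(\cdot|z)$ is uniform. We define two distributions on $\mathcal W$:
$$\omega_i(w)=\mathbb 1\{w(Z_i)=V_i\}\sum_a\pi_a(b_i)\prod_{z\ne Z_i}\kappa_a(w(z)|z),\qquad \omega_i'(w)=\sum_a\pi_a(b_i)\prod_{z}\kappa_a(w(z)|z).$$
Both are functions of $(O,V^n)$; they do not use the value of $J$. The decoder draws $W_i\sim\omega_i$ independently, so that $W_i(Z_i)=V_i$.

Let $\overline Q(u,z,w)=\frac1n\sum_i\mathbb 1\{U_i=u,Z_i=z\}\,\omega_i(w)$, and define $\overline Q'$ in the same way from $\omega'_i$. Then
$$G_0(\widehat Q_{UZW})\le2\|\widehat Q_{UZW}-\overline Q\|_1+G_0(\overline Q')+2\|\overline Q-\overline Q'\|_1.\tag{6}$$
The first term is a sampling error, with expectation $O(n^{-1/2})$.

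*Second term.* We have
$$\overline Q'(u,z,w)-\overline Q'(u,w)\mathcal P(z|u)=\sum_a\Big(\prod_{z'}\kappa_a(w(z')|z')\Big)\frac1n\sum_i\pi_a(b_i)\xi_i^{u,z}.$$
Summing the absolute values gives
$$G_0(\overline Q')\le\sum_{a,u,z}\Big|\frac1n\sum_i\pi_a(b_i)\xi_i^{u,z}\Big|,\tag{7}$$
which has expectation $o(1)$ by Lemma 3.

*Third term.* Write $\omega_i(w)-\omega'_i(w)=\sum_a\pi_a(b_i)d_{i,a}(w)$, where
$$d_{i,a}(w)=\big(\mathbb 1\{w(Z_i)=V_i\}-\kappa_a(w(Z_i)|Z_i)\big)\prod_{z\ne Z_i}\kappa_a(w(z)|z)\in[-1,1].$$
By the definition of $\kappa_a$,
$$\sum_{i:Z_i=z}\pi_a(b_i)d_{i,a}(w)=0\qquad\text{for all }a,z,w.\tag{8}$$
Let $\mu(\cdot|b,j,z)\in\Delta(\mathcal U)$ be proportional to $b(j,u)\mathcal P(z|u)$, and arbitrary if this vector is zero. Given $O^{-i}$, the triple $(J,U_i,Z_i)$ has distribution $b_i(j,u)\mathcal P(z|u)$. Thus $m_i=\mu(\cdot|b_i,J,Z_i)$. By (8),
$$\begin{aligned}(\overline Q-\overline Q')(u,z,w)={}&\frac1n\sum_{i:Z_i=z}\big(\omega_i(w)-\omega_i'(w)\big)\big(\mathbb 1\{U_i=u\}-m_i(u)\big)\\&+\frac1n\sum_{i:Z_i=z}\sum_a\pi_a(b_i)d_{i,a}(w)\big(\mu(u|b_i,J,z)-\mu(u|a,J,z)\big).\end{aligned}\tag{9}$$

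The first line has expected absolute value at most $\gamma_k$, by Lemma 5.

For the second line, any two distributions $p(s,u)$ and $q(s,u)$ satisfy $\sum_sp(s)\|p(\cdot|s)-q(\cdot|s)\|_1\le2\|p-q\|_1$, by the triangle inequality. With $s=(j,z)$, this gives
$$\mathbb E\big[\|\mu(\cdot|b_i,J,Z_i)-\mu(\cdot|a,J,Z_i)\|_1\,\big|\,O^{-i}\big]\le2\|b_i-a\|_1 .$$
The right side is at most $2\eta$ when $\pi_a(b_i)>0$. So the second line of (9) has expected absolute value at most $2\eta$.

*Conclusion.* We obtain $\mathbb EG_0(\widehat Q_{UZW})\le2K(\gamma_k+2\eta)+o(1)$. The other two terms of $G$ have vanishing expectation, by the law of large numbers and Lemma 4. Letting $k\to\infty$ and $\eta\to0$ slowly with $n$ completes the proof. ∎

### D. Proof of Part (d)

Let $T$ be uniform on $\{1,\dots,n\}$ and $\overline W=(Y^n,(Z_i)_{i\ne T},T)$. It is shown in [1, App. C] that $\overline W-U_T-Z_T$ is a Markov chain and that $I(U_T;\overline W|Z_T)\le C$.

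An additive decoder has an optimal rule of the form $v(z,\overline w)$. Put $W=v(\cdot,\overline W)\in\mathcal W$. The distribution $Q$ of $(U_T,Z_T,W)$ belongs to $\mathbb Q_0$. Every $\kappa\in\mathbb B(\delta_Q)$ is at least as good for the decoder as $\kappa_0$, so applying it at each stage is an exact best-reply. For this strategy, $\mathbb E\widehat Q_{UZV}=Q\kappa$. Taking the worst $\kappa$ for the encoder, Jensen's inequality gives $\Phi^n_{\mathsf e}\le f_{\mathsf e}(Q\kappa)\le\Phi^\star$. ∎

## Appendix C. Proof of Theorem III.6

(a) Replace $f_{\mathsf e}$ by $(f_{\mathsf e}-\overline\Phi)_+$. The best-replies are unchanged. Since all hidden lotteries are point masses, the new value of $\overline\Phi$ is zero. Theorem III.4(c) and Markov's inequality give $\Pi_n(\delta)\to0$.

(b) Choose a nonzero $d:\mathcal U\to\mathbb R$ with $\sum_u\mathcal P(u,z)d(u)=0$ for all $z$. Let $\mathcal V=\{-1,1\}$ and $\phi_{\mathsf d}=v\,d(u)=-\phi_{\mathsf e}$. A constant action gives the decoder zero, so $\overline\Phi\le0$.

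Let $W$ range over the two constant maps $\pm1$, and put $Q_\pm(w|u)=\frac12(1\pm\eta\,w\,d(u))$. For small $\eta>0$, both test channels define elements of $\mathbb Q_0$, with the same marginal $Q(z,w)=\mathcal P(z)/2$. Take $\rho=\frac23\delta_{Q_+}+\frac13\delta_{Q_-}$.

Playing $v$ at $(z,w)$ contributes $\frac\eta6\,vw\sum_u\mathcal P(u,z)d(u)^2$ to $F_{\mathsf d}$. So a best-reply plays $v=w$ wherever the action matters, and under $Q_-$ the encoder gets $x=\eta\,\mathbb E[d(U)^2]>0$.

Theorem III.4(a), applied to $(f_{\mathsf e})_+$, gives strategies with $\mathbb E\,(f_{\mathsf e}(\widehat Q_{UZV}))_+\ge x/3-o(1)$ under every best-reply. As $f_{\mathsf e}$ is bounded, $\liminf_n\Pi_n(x/6)>0$. ∎

## Appendix D. Proof of Theorem III.7

### A. Upper Bound

We take $g$ and $J$ constant, so that $O=(Y^n,Z^n)$ and $m_i=\mathbb P(U_i=\cdot|O)$. The next lemma replaces Lemma 5.

**Lemma 6 (Calibration).** *Assume full rank and full support. Let $c_i\in[-1,1]$ be functions of $O$ and of private randomness. For all $u$ and $\delta\in(0,1]$,*
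$$\mathbb P\Big(\Big|\frac1n\sum_ic_i\big(\mathbb 1\{U_i=u\}-m_i(u)\big)\Big|>\delta\Big)=O\Big(\frac{\ln n}{\sqrt n}\Big).$$

*Proof.* We condition on the private randomness and denote the average by $\Gamma(U^n,O)$. By symmetry it suffices to bound $\mathbb P(\Gamma>\delta)$. The idea is that a large $\Gamma$ could be detected from a few symbols, and then used to improve an optimal estimator.

Let $t=c\ln n/n$ for a large constant $c$, and let $S$ be $t$-random. Replace each $Z_i$, $i\in S$, by a fresh uniform symbol, and call the result $\widetilde O=(Y^n,\widetilde Z^n)$. The channel from $U_i$ to $\widetilde Z_i$ is $\mathcal P_t(z|u)=(1-t)\mathcal P(z|u)+t/|\mathcal Z|$. As in Lemma 2, full support implies that $(U^n,\widetilde O)$ and $(U^n,O)$ are within total variation distance $\theta=O(t\sqrt n)$. We write $\tilde c_i,\tilde m_i,\widetilde\Gamma$ for $c_i,m_i(u),\Gamma$ evaluated at $\widetilde O$.

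By full rank, there is $\psi:\mathcal Z\to\mathbb R$ with $\sum_z\mathcal P(z|u')\psi(z)=\mathbb 1\{u'=u\}$ for all $u'$. Define
$$E_i=\frac{|\mathcal Z|\,\mathcal P_t(\widetilde Z_i|u)}{t}\,\psi(Z_i)\,\mathbb 1\{i\in S\},\qquad \widehat\Gamma=\frac1n\sum_i\tilde c_i(E_i-\tilde m_i).$$

Given $(U^n,\widetilde O)$, the $E_i$ are independent. The event $\{i\in S\}$ has conditional probability $t/(|\mathcal Z|\mathcal P_t(\widetilde Z_i|U_i))$, and on this event $Z_i\sim\mathcal P(\cdot|U_i)$. So $E_i$ has conditional mean $\mathbb 1\{U_i=u\}$. Its absolute value and its conditional second moment are $O(1/t)$. For $c$ large enough, Bernstein's inequality gives
$$\mathbb P\big(|\widehat\Gamma-\widetilde\Gamma|>\delta/4\big)\le2/n.\tag{10}$$

We now estimate the indicators $\mathbb 1\{U_i=u\}$ under the average squared loss. Let $r$ be the minimal risk given $O$, which is attained by $(m_i(u))_i$. The estimator $(\tilde m_i)$ has risk at most $r+\theta$. The estimator
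$$m_i'=\tilde m_i+\tfrac\delta2\,\tilde c_i\,\mathbb 1\{\widehat\Gamma>3\delta/4\}$$
uses only $O$ and independent randomness, so its risk is at least $r$.

Passing from $\tilde m$ to $m'$ reduces the loss by at least $\mathbb 1\{\widehat\Gamma>3\delta/4\}(\delta\widetilde\Gamma-\delta^2/4)$. This quantity is always at least $-2$. Outside the event in (10), it is at least $\frac{\delta^2}4\mathbb 1\{\widetilde\Gamma>\delta\}$. Therefore $\frac{\delta^2}4\,\mathbb P(\widetilde\Gamma>\delta)\le\theta+O(1/n)$. Finally, $\mathbb P(\Gamma>\delta)\le\mathbb P(\widetilde\Gamma>\delta)+\theta$. ∎

Let $\tau\in\mathsf{BR}_0(\sigma)$ and define
$$G_1(Q)=\sum_{z,w,v}\Big(\sum_uQ(u,z,w)\big[\phi_{\mathsf d}(u,z,v)-\phi_{\mathsf d}(u,z,w(z))\big]\Big)_+ .$$
If $(G+G_1)(Q)=0$, then $Q\in\mathbb Q_0$ and $\kappa_0\in\mathbb B(\delta_Q)$, so $f_{\mathsf e}(Q\kappa_0)\le\overline\Phi$. By Lemma 1, there is $\zeta>0$ such that $f_{\mathsf e}(Q\kappa_0)>\overline\Phi+\delta$ implies $(G+G_1)(Q)>\zeta$.

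Construct $W^n$ as in App. B-C, with $J$ constant. Since $\widehat Q_{UZV}=\widehat Q_{UZW}\kappa_0$, it suffices to bound the probability that $(G+G_1)(\widehat Q_{UZW})>\zeta$.

By full support, $\mu$ is Lipschitz in $b$. We can thus fix $\eta$ so small that the second line of (9) always contributes less than $\zeta/2$ to (6). Finitely many terms remain. Each exceeds any fixed positive level with probability $O(\ln n/\sqrt n)$:

- the sampling error in (6) and $\|\widehat Q_U-\mathcal P_U\|_1$, by Hoeffding's inequality;
- the information term of $G$, by Lemma 4;
- the terms of (7), by Lemma 3;
- the first line of (9), by Lemma 6;
- the terms of $G_1$, by Lemma 6 with $c_i=\mathbb 1\{Z_i=z,W_i=w\}$.

For the last item, replacing $\mathbb 1\{U_i=u\}$ by $m_i(u)$ makes the inner sum of $G_1$ nonpositive. Indeed, $V_i=W_i(Z_i)$ almost surely maximizes $\sum_um_i(u)\phi_{\mathsf d}(u,Z_i,\cdot)$. This proves (a). ∎

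### B. Lower Bound

*The instance.* Let $U$ be uniform on $\{-1,1\}$, and let $Z$ be its observation through a binary symmetric channel of parameter $\frac14$. The communication channel is binary and noiseless. Let $\mathcal V=\{\pm1,\pm2\}$ and
$$\phi_{\mathsf d}(u,z,v)=\frac{uv-\frac12\mathbb 1\{|v|=2\}}{\mathcal P(z|u)},\qquad \phi_{\mathsf e}(u,z,v)=\mathbb 1\{u=v\}.$$

Suppose that the belief on $U$, before $Z$ is observed, has mean $\beta$. Whatever $z$, the decoder maximizes $\beta v-\frac12\mathbb 1\{|v|=2\}$. It plays $\operatorname{sgn}\beta$ if $0<|\beta|<\frac12$, which gives the encoder $(1+|\beta|)/2$. It plays $2\operatorname{sgn}\beta$ if $|\beta|>\frac12$, which gives the encoder zero. At the ties $|\beta|\in\{0,\frac12\}$, the encoder gets at most $\frac34$. Symmetric test channels with $|\beta|\uparrow\frac12$ then show that $\Phi^\star=\overline\Phi=\frac34$.

*The code.* Let $N=\lceil(4/3)^n3^{n/4}\rceil\le2^n$, and let $h:\mathcal U^n\to\{1,\dots,N\}$ be a uniformly random public map. With probability $\frac12$ the encoder sends $M=h(U^n)$. Otherwise it sends a uniform index.

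For $\mathbf u\in\mathcal U^n$, put
$$\lambda(\mathbf u)=N\,\mathbb P(U^n=\mathbf u\,|\,Z^n),\qquad\lambda_i(\mathbf u)=N\,\mathbb P\big(U^n=\mathbf u\,|\,(Z_j)_{j\ne i}\big).$$
Then $\frac23\lambda\le\lambda_i\le2\lambda$, and $\lambda_i(\mathbf u)$ does not depend on $u_i$. Bayes' rule gives
$$\beta_i:=\mathbb E\big[U_i\,\big|\,M,(Z_j)_{j\ne i},h\big]=\frac{\sum_{\mathbf u:h(\mathbf u)=M}u_i\lambda_i(\mathbf u)}{1+\sum_{\mathbf u:h(\mathbf u)=M}\lambda_i(\mathbf u)}.\tag{11}$$

*The event.* Let $\mathcal E$ be the event that the encoder uses $h$ and that $n^{-1/10}\le\lambda(U^n)\le n^{-1/20}$. We have $\lambda(U^n)=(1+o(1))\,3^{n/4-D}$, where $D\sim\mathrm{Bin}(n,\frac14)$ is the Hamming distance between $U^n$ and $Z^n$. So $\mathcal E$ allows $\Theta(\ln n)$ values of $D$, all within $O(\ln n)$ of its mean. The local limit theorem gives $\mathbb P(\mathcal E)=\Theta(\ln n/\sqrt n)$.

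We condition on $\mathcal E$ and on $(U^n,Z^n,M)$. Each $\mathbf u\ne U^n$ then falls in the bin $M$ independently, with probability $1/N$. Let $s=n^{-1/4}$. The values of $\lambda$ form a geometric progression of ratio $3$. Hence the expected number of such sequences with $\lambda(\mathbf u)>s$ is at most
$$\sum_{\mathbf u:\lambda(\mathbf u)>s}\frac{\prod_j\mathcal P(u_j|Z_j)}{\lambda(\mathbf u)}\le\frac3{2s}\max_{0\le d\le n}\binom nd\frac{3^{n-d}}{4^n}=O(n^{-1/4}).$$

When there is none, the numerator of (11) equals $U_i\lambda_i(U^n)+B_i$ for every $i$, where
$$B_i=\sum_{\mathbf u:\lambda_i(\mathbf u)\le2s}u_i\lambda_i(\mathbf u)\,\mathbb 1\{h(\mathbf u)=M\}.$$
For large $n$, the index set of this sum excludes $U^n$. It is invariant under flipping $u_i$, so $B_i$ has mean zero. The terms are independent and bounded by $2s$, and the variance is at most $\frac{2s}N\sum_{\mathbf u}\lambda_i(\mathbf u)=2s$. Bernstein's inequality and the union bound give
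$$\mathbb P\big(\max_i|B_i|>\tfrac12n^{-1/10}\big)\le2n\exp\big(-\Omega(n^{1/20})\big)=o(1).$$

On $\mathcal E$ we have $\frac23n^{-1/10}\le\lambda_i(U^n)\le2n^{-1/20}$. So with conditional probability $1-o(1)$, every $\beta_i$ has the sign of $U_i$ and satisfies $0<|\beta_i|<\frac12$. Every best-reply then returns $V^n=U^n$, and the encoder's realized utility is $1=\overline\Phi+\frac14$.

Some fixed $h$ does at least as well as the average. Hence $\Pi_n(\delta)=\Omega(\ln n/\sqrt n)$ for $\delta<\frac14$. Together with (a), this proves (b). ∎
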